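# On the lower model confidence bound when the candidate models are nested

Claude

*Autonomous unpublished manuscript*

Leeb, Pötscher and Kivaranovic (2019), henceforth LPK, have shown that the bootstrap model confidence bounds of Li et al. (2019) have minimal coverage probability tending to zero under the consistency assumptions of that paper. They leave open what happens for conservative selection procedures and for a growing number of regressors. Two details of their discussion suggest a further question. Their counterexample, which moves a zero coefficient slightly away from zero, defeats only the upper bound. And the step they object to in the proof of Li et al., concerning the complement of an inclusion between two models, would be correct if the models were totally ordered. We therefore ask whether the *lower* bound can be trusted when the candidate models are nested, as in polynomial regression. [Nothing can be gained at the upper end. Probabilities are continuous in the regression parameter, and parameters without zero coordinates are dense. An upper bound with minimal coverage $1-\alpha$ must thus always equal the full model with probability at least $1-\alpha$; cf. Donoho (1988).]

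We consider Gaussian linear regression and an information criterion that charges $\lambda$ per regressor. Call a lower bound *honest* if its coverage is at least the nominal $1-\alpha$ for all parameters, designs and numbers of regressors. For known variance and Gaussian resampling, we find a critical penalty. For all sufficiently small $\alpha$, the bound is honest above this penalty and dishonest below it. The critical penalty is $1.652\ldots$ if one resamples around the selected model, and exactly $2$, the penalty of AIC, if one resamples around the full model. With AIC, the first scheme is honest for small $\alpha$, while the second has worst-case coverage zero at every level. For $\lambda\ge4$ both schemes are honest for every $\alpha\le 1/2$. Asymptotic versions hold for the residual bootstrap with unknown variance, under a growth condition on the number of regressors.

We know of no earlier uniform coverage guarantee for these bounds. Valid model confidence sets of other kinds are given by Ferrari and Yang (2015) and Tse (2026), while Lewis and Battey (2023) argue against sets obtained by bootstrapping the Lasso. Shah and Samworth (2013) control false selections by subsampling frequencies, but their assumption-free bound does not vanish as the frequency threshold tends to one. The random-walk description of order selection used below goes back to Shibata (1976) and Woodroofe (1982). That bootstrap samples favor large models has been noted by Steck and Jaakkola (2003) and Janitza et al. (2016).

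Let $Y\sim N(X\theta,\sigma^2\mathrm{Id}_n)$, where $X$ is a nonstochastic $n\times p$ matrix of rank $p$. Model $k\in\{0,\dots,p\}$ consists of the first $k$ columns, and $\Pi_k$ is the projection onto their span. The true order $k^*$ is the index of the last nonzero coordinate of $\theta$, with $k^*=0$ for $\theta=0$. For now $\sigma$ is known, and $\hat k$ is the smallest minimizer of
$$\sigma^{-2}\|Y-\Pi_kY\|^2+\lambda k,\qquad\lambda>0 .$$
A bootstrap order $\hat k^{(b)}$ is obtained by applying this rule to $\hat\mu$ plus fresh $N(0,\sigma^2\mathrm{Id}_n)$ noise. In *scheme S* the center is $\hat\mu=\Pi_{\hat k}Y$, and in *scheme F* it is $\hat\mu=\Pi_pY$. [Li et al. refer to bootstraps of both kinds.] For $0<\alpha<1$, the one-sided bound of Li et al., computed from the exact bootstrap distribution, is
$$\tilde k_L=\max\{k:\ P(\hat k^{(b)}\ge k\mid Y)\ge1-\alpha\}.$$
The lower end of their two-sided bounds never exceeds $\tilde k_L$, so our positive results apply to it too. Set
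$$R(\lambda,\alpha)=\sup_{n,\,p,\,X,\,\theta,\,\sigma}P(\tilde k_L>k^*),$$
with a subscript S or F where needed. Honesty means $R(\lambda,\alpha)\le\alpha$. Finally, define
$$J(u)=\tfrac12(u-1-\log u),\qquad I(u)=\tfrac12\sup_{s\ge1}\{u(1-1/s)+\log s-\lambda(s-1)\},$$
and let $\lambda_0=1.652\ldots$ be the unique zero in $(1,\infty)$ of
$$\Delta(\lambda)=\sqrt{1+4\lambda^2}-\lambda-1-\log\frac{1+\sqrt{1+4\lambda^2}}{2}.$$

**Proposition 1.** *(a) Suppose that $\lambda>\lambda_0$ in scheme S, or that $\lambda>2$ in scheme F. Then, as $\alpha\to0$,*
$$R(\lambda,\alpha)=\alpha\exp\Big\{-(1+o(1))\sqrt{2\lambda\log(1/\alpha)}\Big\}.$$
*In particular, $\tilde k_L$ is honest for all sufficiently small $\alpha$.*

*(b) If $1<\lambda<\lambda_0$, then $R_S(\lambda,\alpha)=\alpha^{\kappa(\lambda)+o(1)}$ as $\alpha\to0$, where*
$$\kappa(\lambda)=\inf_{u\ge\lambda}J(u)/I(u)\in(0,1).$$

*(c) If $\lambda\le1$ in scheme S, or $\lambda\le2$ in scheme F, then $R(\lambda,\alpha)=1$ for every $\alpha$.*

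*Proof.* Call $x\in\mathbb R^\ell$ *$u$-bounded* if $\sum_{i\le k}x_i^2\le uk$ for all $k\le\ell$. With $Z$ a standard normal vector of the same length as $x$, put
$$h(x)=P(x+Z\text{ is }\lambda\text{-bounded}).$$
Since $(x_i+Z_i)^2$ increases stochastically with $|x_i|$, the function $h$ is nonincreasing in each $|x_i|$. A concatenation of $\lambda$-bounded vectors is $\lambda$-bounded, and hence
$$h(x,x')\ge h(x)h(x').\tag{1}$$

*Step 1: Reduction, and Part (c).* Let $q_1,\dots,q_p$ be the Gram–Schmidt orthonormalization of the columns of $X$, and let $\xi_i=q_i'Y/\sigma$. Then $\hat k$ is the smallest maximizer of $\sum_{i\le k}(\xi_i^2-\lambda)$. With $d=p-k^*$, the vector $W=(\xi_{k^*+1},\dots,\xi_p)$ is standard normal. Let $K(u)$ be the smallest maximizer of $\sum_{i\le k}(W_i^2-u)$ over $0\le k\le d$, and define $V\in\mathbb R^d$ by
$$V=(W_1,\dots,W_{K(\lambda)},0,\dots,0)\ \text{ in scheme S},\qquad V=W\ \text{ in scheme F}.$$
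In the basis $q_i$, the last $d$ coordinates of $\hat\mu/\sigma$ are $V$, except that in scheme S they are zero if $\hat k\le k^*$. We have $\hat k^{(b)}\le k^*$ whenever the corresponding coordinates of the bootstrap sample form a $\lambda$-bounded vector. Thus $P(\hat k^{(b)}\le k^*\mid Y)\ge h(V)$, with equality if $\theta=0$. As $\tilde k_L>k^*$ holds exactly when this conditional probability is at most $\alpha$,
$$R(\lambda,\alpha)=\sup_dP(h(V)\le\alpha).\tag{2}$$
In particular, $R_S\le R_F$.

In scheme S we have $h(V)\le h(0)$, and $h(0)$ is the probability that a random walk with increments $Z_i^2-\lambda$ stays nonpositive for $d$ steps. In scheme F, $Eh(V)$ is the same probability for increments $2Z_i^2-\lambda$. Under the assumptions of Part (c) these increments have nonnegative mean, so the probabilities tend to zero as $d\to\infty$. Part (c) follows from (2) and Markov's inequality. From now on, $\lambda>1$.

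*Step 2: The rate functions.* The supremum defining $I(u)$ is attained at the smallest $s=s(u)\ge1$ with $u/s^2+1/s\le\lambda$. Hence $I(u)=0$ exactly when $u\le\lambda-1$. Moreover $I(u)\le u/2$, and $I(u)=u/2-\sqrt{\lambda u}+O(\log u)$ as $u\to\infty$. Consequently,
$$J(u)-I(u)\sim\sqrt{\lambda u}\quad\text{as }u\to\infty.\tag{3}$$
Also, $(J-I)'(u)=\frac12\{1/s(u)-1/u\}$, which is positive for $u>\max(1,2/\lambda)$.

Substituting $s(\lambda)=(1+\sqrt{1+4\lambda^2})/(2\lambda)$ gives $J(\lambda)-I(\lambda)=\Delta(\lambda)/2$. We have
$$\Delta'(\lambda)=\frac{4\lambda}{1+\sqrt{1+4\lambda^2}}-1>0\quad\text{for }\lambda\ge1,$$
and $\Delta(1.65)<0<\Delta(1.66)$. Thus $\lambda_0$ is well defined and exceeds $\sqrt2$.

Set $u_0=\lambda$ in scheme S and $u_0=\lambda/2$ in scheme F. Under the assumptions of Part (a), $u_0>\max(1,2/\lambda)$ and $J(u_0)>I(u_0)$. [In scheme F, $I(u_0)=0$.] Hence $J-I>0$ on $[u_0,\infty)$. Under the assumptions of Part (b), $J/I$ is positive and continuous on $[\lambda,\infty)$, is less than one at $\lambda$, and tends to one. Hence $0<\kappa(\lambda)<1$.

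*Step 3: Lower bounds for $h$.* We first claim that for each $\delta>0$ there is $c=c(\lambda,\delta)>0$ with the following property. If $x\in\mathbb R^\ell$ is $u$-bounded, $s\ge1$, and $u/s^2+1/s\le\lambda-\delta$, then
$$P(y\text{ is }\lambda\text{-bounded})\ge c,\qquad\text{where } y=x/s+Z/\sqrt s.\tag{4}$$
Write $y_i^2=x_i^2/s^2+1/s+\eta_i$ with $\eta_i=2s^{-3/2}x_iZ_i+(Z_i^2-1)/s$. The $\eta_i$ are independent and centered, and $\sum_{i\le k}\operatorname{Var}(\eta_i)\le4\lambda k$. It suffices that $\sum_{i\le k}\eta_i\le\delta k$ for all $k$. Kolmogorov's inequality on the ranges $2^jk_0<k\le2^{j+1}k_0$ gives
$$P\Big(\sum_{k_0<i\le k}\eta_i>\delta k/2\text{ for some }k>k_0\Big)\le\frac{64\lambda}{\delta^2k_0}.$$
Choose $k_0$ so that this is at most $1/2$. Independently, with probability bounded away from zero, $|Z_i|\le\min\{1,\delta/(4\sqrt\lambda)\}$ for all $i\le k_0$. On that event the Cauchy–Schwarz inequality gives $\sum_{i\le k}\eta_i\le\delta k/2$ for all $k\le k_0$. This proves (4).

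Call $x\in\mathbb R^\ell$ a *face of slope $u$* if it is $u$-bounded and $\|x\|^2=u\ell$. We next claim that, for each $\epsilon>0$ and all $\ell\ge\ell_0(\lambda,\epsilon)$, every face of slope $u\ge1$ satisfies
$$h(x)\ge\exp\{-\ell(I(u)+\epsilon\sqrt u)\}.\tag{5}$$
Take $\delta=\min(1/2,\epsilon/8)$, and let $s\ge1$ be minimal with $u/s^2+1/s\le\lambda-\delta$. If $s=1$, then (4) reads $h(x)\ge c$, which suffices. Otherwise $u/s^2+1/s=\lambda-\delta>1/2$, so that $s\le4\sqrt u$ and $E\|y\|^2=(\lambda-\delta)\ell$. By (4) and Chebyshev's inequality, for large $\ell$ there is probability at least $c/2$ that $y$ is $\lambda$-bounded and $\|y\|^2\ge(\lambda-2\delta)\ell$. At such points, the density of $x+Z$ with respect to the law of $y$ is
$$s^{-\ell/2}\exp\{\tfrac12(s-1)\|y\|^2-\tfrac12(1-1/s)\|x\|^2\}\ \ge\ \exp\{-\ell(I(u)+\delta s)\}.$$
Since $\delta s\le\epsilon\sqrt u/2$, we obtain (5) as soon as $c/2\ge e^{-\ell\epsilon/2}$.

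*Step 4: Removing the dimension.* The maximal linear pieces of the least concave majorant of $k\mapsto\sum_{i\le k}W_i^2$ cut $W$ into consecutive faces with strictly decreasing slopes. Those of slope exceeding $u_0$, say $F_1,\dots,F_r$, make up the first $K(u_0)$ coordinates. The rest of $V$ is zero in scheme S. In scheme F it is $u_0$-bounded, where $u_0<\lambda-1$. By (1) and (4) with $s=1$,
$$h(V)\ge c\prod_{j\le r}h(F_j),$$
where $c>0$ does not depend on $d$.

Let $\psi(t)=\rho t+\beta\sqrt{2t}$. For Part (a), take $\rho=1$ and any $0\le\beta<\sqrt\lambda$. For Part (b), take any $0<\rho<\kappa(\lambda)$ and $\beta=0$. Put $f=\exp\psi(-\log h)$. As $\psi$ is increasing and subadditive, $f(V)\le C\prod_jf(F_j)$, with $C$ free of $d$.

Define a measure $\nu$ on the disjoint union of the spaces $\mathbb R^\ell$, $\ell\ge1$, as follows. On $\mathbb R^\ell$, its density with respect to the standard normal law is $f$ on the faces of slope exceeding $u_0$, and zero elsewhere. Let $M_\ell=\nu(\mathbb R^\ell)$ and $M=\sum_\ell M_\ell$. Disjoint segments of $W$ are independent. Summing over the possible number and lengths of the $F_j$ therefore gives
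$$E\prod_jf(F_j)\le\sum_{r\ge0}\nu^{\otimes r}(\text{the slopes decrease strictly})\le\sum_{r\ge0}\frac{M^r}{r!}=e^M.\tag{6}$$
The second inequality holds because the $r!$ strict orderings are disjoint and have equal measure. [This is the combinatorics behind the identity of Spitzer (1956); see also Abramson and Pitman (2011).]

We show that $M<\infty$. For scalar $w$ with $|w|\to\infty$, we have $-\log h(w)=(|w|-\sqrt\lambda)^2/2+O(\log|w|)$. Hence
$$\log f(w)\le w^2/2-(\sqrt\lambda-\beta)|w|+o(|w|),$$
and $Ef(Z_1)<\infty$. By (1) and subadditivity, $M_\ell\le(Ef(Z_1))^\ell<\infty$ for every $\ell$.

By Step 2, $J-\rho I$ is positive on $[u_0,\infty)$. By (3), it is at least $3\epsilon\sqrt u$ there, for some $\epsilon>0$. For large $\ell$, (5) and $I(u)\le u/2$ show that every face of slope $u>u_0$ satisfies
$$\log f\le\ell\{\rho I(u)+\epsilon\sqrt u\}+\beta\sqrt{\ell u(1+2\epsilon)}\le\ell\{J(u)-\epsilon\sqrt u\}.$$
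By Stirling's formula, the density of $\chi^2_\ell/\ell$ is at most $\sqrt\ell\,u^{-1}e^{-\ell J(u)}$. Thus $M_\ell\le\sqrt\ell\int_1^\infty u^{-1}e^{-\epsilon\ell\sqrt u}\,du$ for large $\ell$, and these numbers are summable.

Now (2), (6) and Markov's inequality yield
$$R(\lambda,\alpha)\le Ce^M\alpha^\rho\exp\{-\beta\sqrt{2\log(1/\alpha)}\}.$$
Letting $\beta\uparrow\sqrt\lambda$, respectively $\rho\uparrow\kappa(\lambda)$, gives the upper bounds in Parts (a) and (b).

*Step 5: Lower bounds for $R$.* For Part (a), take $d=1$ and $z=\Phi^{-1}(1-\alpha)>0$. If $|W_1|\ge\sqrt\lambda+z$, then $V=W_1$ and $h(V)\le\Phi(\sqrt\lambda-|W_1|)\le\alpha$. Thus $R\ge2\Phi(-\sqrt\lambda-z)$, which has the asserted form.

For Part (b), fix $u\ge\lambda$ and take $d=\lceil\log(1/\alpha)/I(u)\rceil$. Suppose $\|W\|^2>ud$. The cyclic rotation of $W$ that starts just after a maximizer of $\sum_{i\le k}(W_i^2-\|W\|^2/d)$ is a face of slope exceeding $\lambda$, so it has $K(\lambda)=d$. Cyclic rotations preserve the law of $W$. By Cramér's theorem,
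$$P(K(\lambda)=d,\ \|W\|^2>ud)\ge d^{-1}P(\chi^2_d>ud)=e^{-d(J(u)+o(1))}.$$
On this event $V=W$, and for every $s\ge1$,
$$h(V)\le e^{(s-1)\lambda d/2}\,E\big(e^{-(s-1)\|W+Z\|^2/2}\mid W\big)=e^{(s-1)\lambda d/2}s^{-d/2}e^{-(1-1/s)\|W\|^2/2}.$$
Optimizing over $s$ gives $h(V)\le e^{-dI(u)}\le\alpha$. Hence $R_S\ge\alpha^{J(u)/I(u)+o(1)}$ for every $u\ge\lambda$. ∎

The following table summarizes the behavior of $R(\lambda,\alpha)$ as $\alpha\to0$.

| | $\lambda\le1$ | $1<\lambda<\lambda_0$ | $\lambda_0<\lambda\le2$ | $\lambda>2$ |
|---|---|---|---|---|
| Scheme S | $1$ | $\alpha^{\kappa(\lambda)+o(1)}$ | $o(\alpha)$ | $o(\alpha)$ |
| Scheme F | $1$ | $1$ | $1$ | $o(\alpha)$ |

The two critical values arise for different reasons. In scheme S the danger lies in rare, long overfits. To exponential order, an overfit by $\ell$ regressors has probability $e^{-\ell J(\lambda)}$, and the bootstrap then returns to the true model with probability $e^{-\ell I(\lambda)}$. The error must be rarer than the bootstrap makes it appear, which requires $J(\lambda)\ge I(\lambda)$. For AIC the two rates are $0.153$ and $0.062$. Above the critical penalty, arbitrarily many superfluous regressors do no more harm than a single one, to the order displayed in Part (a).

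In scheme F every superfluous coordinate carries two doses of noise. These exactly offset the penalty of AIC and leave a random walk without drift. For $\theta=0$, the time of its maximum obeys the arcsine law, so Markov's inequality gives
$$\limsup_{p\to\infty}P(\tilde k_L\le\epsilon p)\le\frac{2}{\pi\alpha}\arcsin\sqrt\epsilon,\qquad0<\epsilon<1 .$$
The bound thus declares a positive fraction of $p$ irrelevant regressors indispensable. Yet AIC itself selects the true model with limiting probability about $0.71$ (Woodroofe, 1982).

Proposition 1(a) does not say how small $\alpha$ has to be. For heavier penalties, convexity gives an explicit answer.

**Proposition 2.** *If $\lambda\ge4$ and $0<\alpha\le1/2$, then in both schemes*
$$R(\lambda,\alpha)\le\Phi\Big(\Phi^{-1}(\alpha)-\sqrt2\,\Phi^{-1}(1-2/\lambda)\Big)\le\alpha .$$

*Proof.* It suffices to treat scheme F with $d\ge1$. Let $\gamma$ be the standard normal law on $\mathbb R^d$, and write $\Gamma=\Phi^{-1}\circ\gamma$. We use two classical facts. For nonempty convex sets and $0<t<1$,
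$$\Gamma(tC+(1-t)C')\ge t\,\Gamma(C)+(1-t)\Gamma(C')$$
(Ehrhard, 1983). And enlarging a Borel set by distance $r$ increases $\Gamma$ by at least $r$ (Borell, 1975).

The $\lambda$-bounded vectors form a convex body $A$, so $g(x)=\Phi^{-1}(h(x))=\Gamma(A-x)$ is concave. By the Neyman–Pearson lemma, $g$ is also 1-Lipschitz; see, e.g., Cohen et al. (2019) for this use of the lemma. Consider $G(t)=\Gamma(\{g\ge t\})$, which is finite for $t<\max g$. The first fact shows that $G$ is concave there, and the second shows that $G(t-r)\ge G(t)+r$ for $r>0$.

The averages $k^{-1}\sum_{i\le k}2Z_i^2$ form a reversed martingale with mean $2$. Doob's maximal inequality thus gives $Eh(W)\ge1-2/\lambda=:\Phi(\tau)$, where $\tau\ge0$. Since $h$ is not constant, $\max g>0$.

Put $z=\Phi^{-1}(1-\alpha)\ge0$. At $-z$, the function $G$ has a supporting line of slope $-a$ with $a\ge1$. For an independent standard normal variable $U$,
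$$\Phi(\tau)\le Eh(W)=P(g(W)\ge U)\le E\Phi\big(G(-z)-a(U+z)\big)=\Phi\Big(\frac{G(-z)-az}{\sqrt{1+a^2}}\Big).$$
Therefore $G(-z)\ge az+\tau\sqrt{1+a^2}\ge z+\sqrt2\,\tau$. By continuity of $G$ at $-z$, we have $P(h(W)\le\alpha)=\Phi(-G(-z))$, and (2) completes the proof. ∎

This covers BIC whenever $n\ge55$. At the sample size $n=300$ and the nominal level $0.9$ used by LPK, the coverage of $\tilde k_L$ is at least $0.96$ for every design and every parameter. [Computing the bound from $B$ bootstrap samples costs little. By the Chernoff bound for the binomial distribution, its error probability is at most $R(\lambda,2\alpha)+e^{-\alpha B/4}$ for $\alpha<1/2$.]

We turn to the procedure used in practice. Let $\sigma$ be unknown, and select the order by minimizing $n\log\mathrm{RSS}_k+\lambda_nk$, where $\mathrm{RSS}_k=\|Y-\Pi_kY\|^2$. Draw the bootstrap errors with replacement from the centered coordinates of $Y-\hat\mu$. Let $\hat k_L$ be defined like $\tilde k_L$, using relative frequencies among $B_n$ bootstrap samples. The errors in the regression model remain Gaussian.

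**Proposition 3.** *Let $B_n\to\infty$ and $\lambda>0$. The following holds in either scheme.*

*(a) If $\liminf\lambda_n>\lambda$ and $p=p_n$ satisfies $\lambda_np_n=O(\sqrt n)$, then for every $\alpha'\in(\alpha,1)$,*
$$\limsup_{n\to\infty}\ \sup_{X,\theta,\sigma}P(\hat k_L>k^*)\le R(\lambda,\alpha').$$

*(b) If $\lambda_n\to\lambda$ and $\theta=0$, then for every $\alpha'\in(0,\alpha)$ and any choice of designs,*
$$\sup_p\ \liminf_{n\to\infty}P(\hat k_L>k^*)\ge R(\lambda,\alpha').$$

*Proof.* (a) We argue along an arbitrary sequence of designs and parameters, with $\sigma=1$ by scale equivariance. The symbols $W$, $K$, $V$ and $h$ are as before. Stochastic orders refer to data and resampling jointly. Note that $\mathrm{RSS}_p/n\to1$ in probability. For any response vector and $k<k'$,
$$n\log\frac{\mathrm{RSS}_k}{\mathrm{RSS}_{k'}}\le\frac{n}{\mathrm{RSS}_p}\sum_{k<i\le k'}\xi_i^2.\tag{7}$$
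Apply (7) with $k'=\hat k$. With probability tending to one, either $\hat k\le k^*$ or the walk $\sum_{i\le k}(W_i^2-\lambda)$ has a strict record at time $\hat k-k^*$. In both cases $\hat k-k^*\le K(\lambda)$. On this event, the last $d$ coordinates of $\hat\mu$ are dominated in absolute value by those of $V$.

The residual vector is $(Y-X\theta)+w$, where $w=X\theta-\hat\mu$. By the definition of $\hat k$,
$$\|\Pi_pY-\hat\mu\|^2\le\mathrm{RSS}_p\,(e^{\lambda_np/n}-1)=O_P(\sqrt n),$$
so $\|w\|^2=O_P(\sqrt n)$. The empirical law of the centered residuals therefore has fourth moment $O_P(1)$, and its quadratic Wasserstein distance from $N(0,1)$ is $o_P(1)$. Following Bickel and Freedman (1981), couple the bootstrap errors as $e_i+\eta_i$. Given $Y$, the pairs $(e_i,\eta_i)$ are i.i.d., $e_i$ is standard normal, and $\eta_i$ is centered with variance $v_n=o_P(1)$ and fourth moment $\mu_n=O_P(1)$.

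Let $T_k=\sum_{i\le\min(k,d)}(q_{k^*+i}'\eta)^2$. This is the quadratic form in $\eta$ of a projection of rank at most $k$. Its conditional mean is at most $v_nk$, and its conditional variance is at most $3\mu_nk$. Apply Markov's inequality to $T_{2^j}$ for $j\le j_0$ and Chebyshev's inequality for $j>j_0$, and then let $j_0$ grow. As $T_k$ is nondecreasing, this gives $\max_kT_k/k=o_P(1)$. The same moment bounds show that the bootstrap value of $\mathrm{RSS}_p/n$ tends to one in probability.

Suppose that the last $d$ coordinates of $\hat\mu+e$ form a $\lambda$-bounded vector. By the triangle inequality, those of the bootstrap sample then form a $(\lambda+o_P(1))$-bounded vector. By (7), this implies $\hat k^{(b)}\le k^*$, outside an event of vanishing probability. Thus
$$P(\hat k^{(b)}\le k^*\mid Y)\ge h(V)-o_P(1).$$
The relative frequency among $B_n$ samples differs from the left-hand side by $o_P(1)$. Hence $P(\hat k_L>k^*)\le P(h(V)\le\alpha')+o(1)$, and (2) applies.

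(b) For fixed $p$ and $\theta=0$, we have $n\log(\mathrm{RSS}_0/\mathrm{RSS}_k)=\sum_{i\le k}\xi_i^2+o_P(1)$, both for the data and for the bootstrap sample. In the limiting Gaussian problem, ties have probability zero. With the same coupling, $\hat k=K(\lambda)$ therefore holds with probability tending to one, and $P(\hat k^{(b)}=0\mid Y)=h(V)+o_P(1)$. It follows that $\liminf_nP(\hat k_L>0)\ge P(h(V)\le\alpha')$. Now take the supremum over $p$ in (2). ∎

For AIC in scheme S, take $\lambda=1.9$ and $\alpha'=2\alpha$ in Part (a). The lower bound is then asymptotically honest for all sufficiently small $\alpha$, provided $p=O(\sqrt n)$. For AIC in scheme F, Part (b) shows that the limiting coverage comes arbitrarily close to zero as $p$ increases. For BIC with $p\log n=O(\sqrt n)$ and $\alpha<1/2$, Part (a) and Proposition 2 show that the minimal coverage of the lower bound tends to *one*. For BIC and nested models, the failure found by LPK is thus confined to the upper end. [The lower bound is not trivial. For fixed $p$ and $\theta$, with $X'X/n$ tending to a positive definite limit, these criteria underfit with vanishing probability on both the data and the bootstrap samples. Hence $P(\hat k_L\ge k^*)\to1$.]

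The ordering of the models cannot simply be dropped. Return to known variance and Gaussian resampling, and let the criterion be minimized over an arbitrary family of subsets of $\{1,\dots,p\}$. Write $m^*(\theta)$ for the support of $\theta$, and $\tilde m_L$ for the lower bound of Li et al., one-sided or two-sided, from the exact bootstrap.

**Proposition 4.** *Suppose the family contains models $m$ and $m'$ with $|m'|<|m|$ and $m'\not\subseteq m$. There is a positive definite matrix $Q$ such that, if $X'X=nQ$ and $\lambda_n\to\infty$, then in both schemes and for every $\alpha$,*
$$\inf_{\theta:\ m^*(\theta)=m}P(\tilde m_L\subseteq m)\to0 .$$

*Proof.* Fix $j\in m'\setminus m$ and $t=2\sqrt p+1$. Let $v_i$, $i\ne j$, be the standard basis vectors of $\mathbb R^p$, and let $v_0$ be the $j$th one. Put
$$v_j=\sum_{i\in m}v_i-\sum_{i\in m'\setminus\{j\}}v_i+\frac{v_0}{4t},\qquad\mu=t\sum_{i\in m}v_i ,$$
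and let $Q$ be the Gram matrix of $v_1,\dots,v_p$. Then $\mu$ is within distance $1/4$ of the span of $m'$.

For $i\ne j$, the $i$th coordinate of $\mu/t-\sum_l\beta_lv_l$ is $(1-\beta_j)1_m(i)+\beta_j1_{m'}(i)-\beta_i$. If $\beta$ vanishes at some index in $m$ and at some index in $m'$, then either one of these coordinates equals $1$, or two of them equal $1-\beta_j$ and $\beta_j$. So the span of a model containing neither $m$ nor $m'$ is at distance at least $t/\sqrt2$ from $\mu$.

Now let $\|y-\mu\|\le1/2$, and score each model by its size plus the squared distance from $y$ to its span. The score of $m'$ is less than $|m'|+1$. Every other model containing $m$ or $m'$ has size at least $|m'|+1$, and all remaining models score more than $p$. Hence $m'$ is the unique minimizer.

Identify the column space of $X$ isometrically with $\mathbb R^p$ so that column $i$ is $\sqrt n\,v_i$, and take $\theta=\sigma t\sqrt{\lambda_n/n}\,1_m$. After projection onto this space and division by $\sigma\sqrt{\lambda_n}$, the data are $\mu+o_P(1)$. In either scheme, the bootstrap sample is then within $1/4+o_P(1)$ of $\mu$. Thus $P(\hat m^{(b)}=m'\mid Y)\to1$ in probability, and $\tilde m_L=m'$ with probability tending to one. ∎

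All-subsets selection with $p\ge3$ falls under Proposition 4, so our positive results do not account for the favorable coverage that LPK observed for AIC in their simulation. They do show that, for nested models, the lower bound can be honest with a conservative procedure and with any number of regressors, and that for AIC this hinges on where the bootstrap is centered. Two matters remain unsettled. We have not treated the boundary case $\lambda=\lambda_0$ in scheme S. And for supercritical penalties below $4$, including AIC in scheme S, our proof does not determine whether the range of honest levels includes the customary $0.90$ and $0.95$. By (2), this is now a question about a single one-dimensional distribution, which involves neither the design nor the parameter.
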